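# An exact threshold for the irrelevance of population abundances in large rotation-invariant ecosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs, Grilli, Rogers and Allesina argued that a large random community matrix $XA$ is stable exactly when its interaction matrix $A$ is, whatever the distribution of the abundances $X$. Their interactions are drawn in independent pairs. We determine how far the conclusion extends among orthogonally invariant ensembles $A=B-dI$ that converge in moments and norms. Abundances are i.i.d., independent of $A$, and bounded away from zero and infinity. Let $d_0$ be the self-regulation above which the limit of $A$ is stable. We find an explicit second threshold $d_*\ge d_0$. For $d>d_*$, every abundance distribution gives a stable community with high probability. For $d_0<d<d_*$, some distribution makes a positive fraction of the eigenvalues unstable. The thresholds coincide when the symmetric and antisymmetric parts of $B$ are independent. They differ in a Gaussian consumer–resource model, where we compute both for a range of parameters. In other examples, $d_*$ is arbitrarily close to the threshold for negative definiteness. Finally, for any prescribed distribution with a Lipschitz density, each direction of the equivalence fails for some ensemble.

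## I. Introduction

Since May [1], the stability of large communities has been studied by treating their interactions as random [2]. Abundances enter the problem through the dynamics. In the Lotka–Volterra model

$$
\frac{dx_i}{dt}=x_i\Big(r_i+\sum_{j=1}^S A_{ij}x_j\Big), \tag{1}
$$

any positive vector $x^*$ is an equilibrium for a suitable choice of growth rates. Its local stability is governed by the community matrix

$$
M=XA,\qquad X=\operatorname{diag}(x^*). \tag{2}
$$

Gibbs, Grilli, Rogers and Allesina [3] sampled the pairs $(A_{ij},A_{ji})$ independently and drew the abundances from an arbitrary distribution. From a cavity calculation and simulations, they concluded that for large $S$ the matrix $M$ is stable if and only if $A$ is. Stone [4] reached a similar conclusion, and related spectral formulas appear in [5]. The result is useful because it allows feasibility and stability to be studied separately.

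Interactions, however, need not come in independent pairs. Shared resources correlate many coefficients at once, and so does community assembly [6]. One would therefore like to know which property of a random interaction matrix makes abundances irrelevant.

Free probability provides tools for this question. Haagerup and Larsen [7], Biane and Lehner [8], and Lehner [9] developed methods for locating the spectra of sums and products of free operators (see also [10]). The closest recent work is that of Bousseyroux and Potters [11, 12], who derive equations for the spectral boundary of a deterministic matrix added to, or multiplied by, a rotation-invariant one. Their equations involve a choice of branches and supply candidate boundaries. They do not decide when an ensemble is stable under every abundance distribution.

Our first goal is to decide this question. We prove a stability test for a given abundance distribution and then optimize it exactly over all distributions. The resulting threshold depends on the interactions alone. On its unstable side we obtain actual unstable eigenvalues of the finite matrices, which for non-normal matrices does not follow from knowing the spectrum of the limit.

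In the second part we evaluate the threshold. We identify a large class of ensembles, containing the Gaussian one of [3], in which abundances cannot destroy stability. We then construct examples showing that neither the eigenvalues of $A$ nor its pairwise statistics determine the stability of $M$. The longer proofs are in the appendices.

## II. Constructing community matrices from rotation-invariant interactions

We write $A=B-dI$, where $d$ is the self-regulation and $B$ is a real random $S\times S$ matrix. We call $B$ an *invariant ensemble* if two conditions hold.

First, $OBO^T$ has the same law as $B$ for every orthogonal matrix $O$.

Second, $B$ *converges strongly*. This means that there is an operator $b$, in a von Neumann algebra with a faithful normal tracial state $\tau$, such that

$$
\tfrac1S\operatorname{tr}p(B,B^T)\to\tau\big(p(b,b^*)\big),\qquad \|p(B,B^T)\|\to\|p(b,b^*)\|
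$$

in probability for every noncommutative polynomial $p$.

The zero-mean Gaussian ensemble of [3], with the small diagonal fluctuations that make it invariant, is an example. Another is a direct sum of copies of a fixed matrix, conjugated by a Haar orthogonal matrix. In block constructions, $S$ runs through multiples of the block size. Throughout the paper, $B$ is an invariant ensemble.

An *abundance distribution* $P_X$ is a probability law with compact support in $(0,\infty)$. The diagonal entries of $X$ are i.i.d. with this law and independent of $B$.

We say that $M$ is *stable* if, with probability tending to one, all its eigenvalues have negative real part. We say that it is *extensively unstable* if there is $\kappa>0$ such that, with probability tending to one, at least $\kappa S$ eigenvalues have positive real part.

Two thresholds are classical:

$$
d_0=\max\operatorname{Re}\operatorname{spec}(b),\qquad d_1=\max\operatorname{spec}\Big(\frac{b+b^*}{2}\Big). \tag{3}
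$$

For $d>d_0$, the matrix $A$ is stable and remains so under perturbations of vanishing norm. For $d>d_1$, it is negative definite, and $XA$ is then stable for every positive diagonal $X$.

For an operator $t$ and a point $z\notin\operatorname{spec}(t)$, put $R=(z-t)^{-1}$ and define

$$
g_t(z)=\tau(R),\qquad h_t(z)=\tau(R^*R),\qquad 
\Phi_t(z)=z-\frac{\overline{g_t(z)}}{h_t(z)}=\frac{\tau(R^*tR)}{\tau(R^*R)}. \tag{4}
$$

We write $a=b-d$, so that $\Phi_a(z)=\Phi_b(z+d)-d$. The open right half-plane is denoted by $\mathbb H$.

## III. A stability test for a given abundance distribution

The abundances determine a curve in the right half-plane, and the interactions determine a region that this curve must avoid.

**Theorem 1.** *Let $d>d_0$ and let $P_X$ be an abundance distribution. For every $\lambda\in\overline{\mathbb H}$, the equations*

$$
g_a(z)=\int\frac{P_X(dx)}{\lambda/x+w}=\frac1{z+w} \tag{5}
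$$

*have a unique solution with $z=z(\lambda)\in\overline{\mathbb H}$ and $w\in\mathbb H$. The solution is continuous in $\lambda$, and in $P_X$ under weak convergence within a fixed compact subset of $(0,\infty)$. Put*

$$
\Gamma=\sup_{\omega\in\mathbb R}\operatorname{Re}\Phi_a\big(z(i\omega)\big).
$$

*(i) If $\Gamma<0$, then $M$ is stable.*

*(ii) If $\Gamma>0$ and $P_X$ has a bounded density, then $M$ is extensively unstable.*

The proof occupies Appendices A–D. With equal abundances, the curve $z(i\omega)$ is the imaginary axis. Unequal abundances bend it into $\mathbb H$, where it may enter the region $\operatorname{Re}\Phi_a>0$.

## IV. Abundances are irrelevant above an explicit threshold

Define

$$
d_*=\max\Big\{d_0,\ \sup_{\operatorname{Re}z>d_0}\operatorname{Re}\Phi_b(z)\Big\}. \tag{6}
$$

The last expression in (4) shows that $d_0\le d_*\le d_1$.

**Theorem 2.** *Let $B$ be an invariant ensemble.*

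*(i) If $d>d_*$, then $M$ is stable for every abundance distribution.*

*(ii) If $d_0<d<d_*$, then $A$ is stable, but $M$ is extensively unstable for some abundance distribution. This distribution can be chosen to have a smooth density supported arbitrarily close to two values.*

*Proof.* If $d>d_*$, then $\Gamma\le d_*-d<0$ for every distribution. This proves (i).

For (ii), choose $z'$ with $\operatorname{Re}z'>d_0$ and $\operatorname{Re}\Phi_b(z')>d$. Since $\operatorname{Re}g_b(z')>0$ (see (T1) in Appendix A), we have $\operatorname{Re}z'>\operatorname{Re}\Phi_b(z')>d$. Hence $\operatorname{Re}\Phi_a>0$ on a nonempty open subset of $\mathbb H$.

The function $W(z)=1/g_a(z)-z$ is bounded and maps $\mathbb H$ into itself (Appendix B). In particular, $z/W(z)$ is not constant. We can therefore choose $z$ in the open set such that, with $w=W(z)$, the ratio $z/w$ is not real.

The points $1/(w+is)$, $s\in\mathbb R$, together with $0$, form a circle. The line through $0$ and $1/w$ separates its arcs $s>0$ and $s<0$. The point $g=1/(z+w)$ is strictly inside the circle because $\operatorname{Re}z>0$. It is off the line because $z/w$ is not real. The parallel line through $g$ therefore meets a single arc twice, and

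$$
g=\frac{p}{w+is_1}+\frac{1-p}{w+is_2},\qquad 0<p<1,\quad s_1s_2>0.
$$

This is equation (5) with $\lambda=i\operatorname{sign}(s_1)$, for the distribution that gives weights $p$ and $1-p$ to $1/|s_1|$ and $1/|s_2|$. That distribution has $\Gamma>0$. By continuity, so does a sufficiently slight smoothing of it, and Theorem 1(ii) applies. ∎

The threshold can be compared directly with negative definiteness. For $z\in\mathbb H$, the Cayley transform $K_z=(a+\bar z)(z-a)^{-1}$ satisfies

$$
\tau(K_z^*K_z)=1+4\,(\operatorname{Re}z)\,h_a(z)\operatorname{Re}\Phi_a(z).
$$

For $d>d_0$, the condition $d\ge d_1$ says that all singular values of every $K_z$ are at most one. The condition $d\ge d_*$ requires only that their *mean square* be at most one.

## V. The thresholds coincide when symmetric and antisymmetric interactions are independent

**Theorem 3.** *If $B$ is an invariant ensemble and $B+B^T$ is independent of $B-B^T$, then $d_*=d_0$.*

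The spectra of the two parts are arbitrary. The proof, in Appendix E, reduces (6) to the maximum principle for a Newtonian potential in four dimensions.

The Gaussian ensemble with variance $1/S$ and pair correlation $\rho$ has independent parts. The spectrum of its limit is an ellipse with $d_0=1+\rho$ [8]. Theorems 2 and 3 thus recover, for every $\rho$, the prediction of [3] that abundances preserve its stability.

## VI. Shared resources and competitive hierarchies separate the thresholds

Suppose that species $j$ affects resource $k$ at rate $V_{jk}$, and species $i$ responds to that resource at rate $U_{ik}$. Eliminating fast resources gives interactions $B=-UV^T$. We consider the centered Gaussian version of this model. Spectra of such products are studied in [13], and the corresponding nonreciprocal dynamics in [14].

**Theorem 4.** *Let $U,V$ be $S\times n$ matrices with $n/S\to\alpha\in(0,1)$. Let the pairs $(U_{ik},V_{ik})$ be i.i.d. centered Gaussian vectors with variances $1/S$ and correlation $c$, where*

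$$
\frac{2\sqrt\alpha}{1+\alpha}<c<1.
$$

*Then $B=-UV^T$ has*

$$
d_0=0,\qquad d_*=\frac{\alpha(1-c^2)^2}{4c}. \tag{7}
$$

The proof is in Appendix F. In this model any positive self-regulation stabilizes $A$, but a definite amount is needed to make abundances irrelevant.

The gap between $d_0$ and $d_*$ can take up almost the whole interval $[d_0,d_1]$.

**Theorem 5.** *For every $\varepsilon>0$ there is an invariant ensemble with $d_0=0$, $d_1=1$ and $d_*>1-\varepsilon$.*

*Proof.* Let $T$ be the $n\times n$ matrix, $n\ge2$, with $-2$ above the diagonal and $0$ elsewhere. It describes a strict competitive hierarchy. Let $B$ be a randomly rotated direct sum of copies of $T$.

Since $T$ is nilpotent, $d_0=0$. Its symmetric part is the identity minus the all-ones matrix, so $d_1=1$. If $J$ denotes the upper shift matrix, then $(2-T)^{-1}=(I-J)/2$. Hence $g_b(2)=1/2$ and $h_b(2)=(2n-1)/(4n)$, which gives

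$$
d_*\ge\Phi_b(2)=1-\frac1{2n-1}.\qquad∎
$$

## VII. The eigenvalues of the interaction matrix do not determine stability

In Theorem 2 the abundance distribution is adapted to the ensemble. One can instead fix the distribution first.

**Theorem 6.** *Let $P_X$ be an abundance distribution.*

*(i) Suppose that $P_X$ has a bounded density, and let $d>1$. There is an invariant ensemble for which $M$ is extensively unstable, although $d_0=1$, the eigenvalues of $B$ obey the circular law on the unit disk, and its off-diagonal entries have mean zero, variance $(1+o(1))/S$ and pair correlation $o(1)$.*

*(ii) Suppose that $P_X$ has a density that is Lipschitz on $\mathbb R$, and let $\delta\in(0,1)$. There are an invariant ensemble and a value $d>0$ for which $M$ is stable, although $A$ is normal and at least $(1-\delta)S$ of its eigenvalues have positive real part.*

*Proof of (i).* Let $D$ be a real normal matrix whose eigenvalues lie in the unit disk and become uniformly distributed there. Let $N$ be the $n\times n$ matrix whose only nonzero entries are $N_{12}=N_{23}=\sqrt n/2$. Let $B$ be a random rotation of

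$$
D\otimes I_n+I\otimes N.
$$

Its eigenvalues are those of $D$, and $\operatorname{spec}(b)$ is the closed unit disk. Moreover $\tau(b)=\tau(b^2)=0$ and $\tau(b^*b)=\frac12+\frac12=1$. By invariance, these identities give the stated statistics of the entries.

For $|z|>1$ we have $g_b(z)=1/z$. The $(1,3)$ entry of $(z-\zeta-N)^{-1}$ is $n/[4(z-\zeta)^3]$, so

$$
h_b(z)\ge\frac{n}{16(|z|+1)^6}.
$$

Equation (5) involves the interactions only through $g_a$, so the point $z(i)$ does not depend on $n$. It has positive real part by the equality case of Lemma 3 below, because $P_X$ is not a point mass. As $n\to\infty$, equation (4) gives $\Phi_a(z(i))\to z(i)$. Thus $\Gamma>0$ for a large fixed $n$. ∎

Part (ii) is proved in Appendix G. There $A$ describes weakly growing oscillations with a common frequency, together with a few more strongly damped ones.

## VIII. Discussion

For invariant ensembles with $d>d_0$, the self-regulation needed to withstand every abundance distribution is given by (6). The Gaussian prediction of [3] belongs to a wider class in which this requirement adds nothing to the stability of $A$. Outside that class, the requirement can be almost as strong as negative definiteness.

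Our examples do not contradict [3] for matrices with independent pairs. They limit what can be inferred about other matrices. Even the complete list of eigenvalues, together with the mean, variance and pair correlation, does not show whether abundances may be ignored. The missing information is the Frobenius norm of the resolvent, $h_b$.

We have not decided the boundary cases $d=d_*$ and $\Gamma=0$. We have also not treated abundances that approach zero, have unbounded tails, or depend on the interactions. In particular, Theorem 2 concerns typical abundance vectors and does not assert that $A$ is D-stable.

## Appendix A: Notation and tools

Let $x$ be a positive operator with law $P_X$ that is $*$-free from $b$. Put $y=x^{-1}$, $Y=X^{-1}$ and $\|t\|_2^2=\tau(t^*t)$. Constants $C$ may change from line to line and do not depend on matrix sizes.

We may write $B=OB_0O^T$ with $O$ Haar distributed and independent of $B_0$. By passing to almost surely convergent subsequences and conditioning, we may assume in Appendices A–D that $B_0$ is deterministic.

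We use five published results.

**(T1)** [15] Every operator $t$ has a probability measure $\mu_t$, supported on its spectrum, such that $g_t(z)=\int(z-\zeta)^{-1}\mu_t(d\zeta)$ off the spectrum. In particular, $\operatorname{Re}g_b(z)>0$ for $\operatorname{Re}z>d_0$, and $\operatorname{Re}\tau(b)\le d_0$.

**(T2)** [7, Proposition 4.1] If $u,v$ are $*$-free and $\tau(u)=\tau(v)=0$, the spectral radius of $uv$ is $\|u\|_2\|v\|_2$.

**(T3)** [16] Two norm-bounded matrix sequences with limiting $*$-moments become asymptotically $*$-free when one is conjugated by an independent Haar orthogonal matrix.

**(T4)** [17, Section 4.2] Independent GOE matrices, together with a strongly convergent family of deterministic matrices, converge strongly. The limits of the GOE matrices are free semicircular operators, free from the limit of the family.

**(T5)** [18] A nonzero real polynomial $p$ of degree at most four in a standard Gaussian vector satisfies $\mathbb P(|p|\le\varepsilon\,\mathbb E|p|)\le C\varepsilon^{1/4}$, with $C$ absolute. Consequently $\mathbb E|p|^{-1/8}\le C(\mathbb E|p|)^{-1/8}$.

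Matrices with i.i.d. Gaussian entries are blocks of GOE matrices, so (T4) shows that the Gaussian examples of Sections V and VI converge strongly. The next lemma passes from Gaussian to Haar matrices, in the spirit of [19].

**Lemma 1.** *The pair $(X,B)$ converges strongly to $(x,b)$. In particular, $M$ is stable if $\lambda y-a$ is invertible for all $\lambda\in\overline{\mathbb H}$.*

*Proof.* Rounding the abundances changes $X$ and $x$ by an arbitrarily small norm. We may therefore assume that $P_X$ is supported on finitely many atoms. Let $x_1$ be one of them, and let $P$ project onto the coordinates whose abundance differs from $x_1$.

Let $G$ be an $S\times S$ matrix with i.i.d. $N(0,1/S)$ entries. Since $\operatorname{rank}(P)/S$ has a limit smaller than one, $PG^TGP$ is bounded below on the range of $P$ with high probability. The isometry $Q=GP(PG^TGP)^{-1/2}$ on that range is Haar distributed. Hence

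$$
X'=x_1I+Q(X-x_1I)Q^T
$$

has the law of $O^TXO$. It can be approximated in norm by fixed polynomials in $G,G^T,X$.

Realize $G/\sqrt2$ as the off-diagonal block of a $2S\times2S$ GOE matrix. Apply (T4) to the family $B_0\oplus0$, $0\oplus X$, $I\oplus0$. It follows that $(X',B_0)$ converges strongly to a pair in an algebra with a faithful trace. By (T3), this pair has the joint moments of $(x,b)$, and a faithful trace determines norms.

For the last assertion, note that $\lambda-xa=x(\lambda y-a)$. The least singular value of $\lambda-M$ converges, locally uniformly in $\lambda$, to the bottom of the spectrum of $|\lambda-xa|$. Since $\|M\|$ is bounded, this excludes eigenvalues in $\overline{\mathbb H}$. ∎

## Appendix B: Factorization of the resolvent

The following factorization, combined with (T2), is the method of Lehner [9].

**Lemma 2.** *Let $t,a$ be any $*$-free operators. Suppose that $z-a$ and $t+w$ are invertible and*

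$$
\tau\big((z-a)^{-1}\big)=\tau\big((t+w)^{-1}\big)=\frac1{z+w}=:g.
$$

*Put*

$$
u=g^{-1}(z-a)^{-1}-1,\qquad v=g^{-1}(t+w)^{-1}-1,\qquad \gamma=\|u\|_2\|v\|_2.
$$

*If $\gamma<1$, then $t-a$ is invertible and*

$$
\|(t-a)^{-1}\|_2^2=|g|^2\,\frac{(1+\|u\|_2^2)(1+\|v\|_2^2)}{1-\gamma^2}. \tag{B1}
$$

*Proof.* The operators $u,v$ are centered. From $(z-a)u=w+a$ and $v(t+w)=z-t$ we obtain

$$
t-a=g\,(z-a)(1-uv)(t+w).
$$

By (T2),

$$
(t-a)^{-1}=g\,(1+v)\sum_{k\ge0}(uv)^k(1+u). \tag{B2}
$$

Every alternating word in $u,v$ occurs once in this sum. By freeness these words are orthogonal, and the $2$-norm of each is the product of the $2$-norms of its letters. Summing their squares gives (B1). ∎

When $t$ has nonnegative real part, it can be eliminated from the condition $\gamma<1$. This is why the threshold depends on the interactions alone.

**Lemma 3.** *With the notation of Lemma 2, and without assuming $\gamma<1$, suppose that $\operatorname{Re}z\ge0$, $\operatorname{Re}w>0$ and $t+t^*\ge0$. Then*

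$$
\|v\|_2^2\le\frac{\operatorname{Re}z}{\operatorname{Re}w},\qquad 
\gamma^2\le1+\frac{h_a(z)}{|g|^2\operatorname{Re}w}\operatorname{Re}\Phi_a(z). \tag{B3}
$$

*Both inequalities are equalities if $t+t^*=0$.*

*Proof.* Let $R=(t+w)^{-1}$. Then

$$
|g|^2(\operatorname{Re}z+\operatorname{Re}w)=\operatorname{Re}g
=\tau\Big(R^*\Big(\frac{t+t^*}2+\operatorname{Re}w\Big)R\Big)
\ge |g|^2(1+\|v\|_2^2)\operatorname{Re}w.
$$

This proves the first inequality. Since $h_a(z)=|g|^2(1+\|u\|_2^2)$, we also have

$$
h_a(z)\operatorname{Re}\Phi_a(z)=h_a(z)\operatorname{Re}z-\operatorname{Re}g
=|g|^2\big(\|u\|_2^2\operatorname{Re}z-\operatorname{Re}w\big).
$$

The second inequality and the equality case follow. ∎

We now solve (5) for $d>d_0$, using the fixed-point approach of [20]. Define

$$
W(z)=\frac1{g_a(z)}-z,\qquad Z_\lambda(w)=\frac1{\tau((\lambda y+w)^{-1})}-w.
$$

Equation (5) says that $w=W(z)$ and $z=Z_\lambda(w)$.

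For $s>0$, the image of $\{\operatorname{Re}\zeta\ge s\}$ under $\zeta\mapsto1/\zeta$ is a disk with one boundary point removed. This set is preserved by averaging. Hence $Z_\lambda(\mathbb H)\subset\overline{\mathbb H}$ for $\lambda\in\overline{\mathbb H}$. By (T1), the same observation gives $\operatorname{Re}W\ge d-d_0$ on $\overline{\mathbb H}$.

Since $W(z)\to-\tau(a)$ at infinity, $W(\overline{\mathbb H})$ lies in a compact subset of $\mathbb H$. By the Schwarz–Pick lemma, $W\circ Z_\lambda$ has a unique fixed point, and its iterates converge to it. Uniqueness and compactness give the continuity stated in Theorem 1. The iterates are bounded and holomorphic in $\lambda\in\mathbb H$, so the solution is holomorphic there.

Let $\gamma(\lambda)$ be the quantity in Lemma 2 for $t=\lambda y$ and this solution. It is continuous on $\overline{\mathbb H}$. Its logarithm is subharmonic on $\mathbb H$ (or identically $-\infty$), because $u$ and $v$ are holomorphic in $\lambda$.

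As $|\lambda|\to\infty$, the value $w$ stays bounded and $\lambda g\to\tau(x)$. Thus $z\to\infty$, $u\to0$, and $v$ stays bounded. Consequently

$$
\gamma(\lambda)\to0\qquad(|\lambda|\to\infty). \tag{B4}
$$

## Appendix C: Small singular values

To produce unstable eigenvalues we need control of small singular values. We obtain it by applying the fractional-moment idea of [21] to minors of the resolvent.

**Lemma 4.** *Suppose that $P_X$ has a bounded density. Let $s_1\le\dots\le s_S$ be the singular values of $\lambda Y-A$. Uniformly for $\lambda$ in a compact subset of $\mathbb H$ and $1\le k\le S$,*

$$
\mathbb E\prod_{j\le k}\max(1,s_j^{-1})^{1/4}\le(CS/k)^{2k}. \tag{C1}
$$

*Proof.* For a complex $m\times m$ matrix $N$, put

$$
\Pi(N)=\prod_j\max(1,s_j(N))=\max_{0\le k\le m}\|\Lambda^kN\|,
$$

where $\Lambda^k$ is the exterior power. The function $\Pi$ is submultiplicative and bounds every minor. For invertible $N$, it satisfies $\Pi(N^{-1})=\Pi(N)/|\det N|$. For a real subspace $E$, let $N_E$ be the compression of $N$ to $E$, with $\det N_{\{0\}}=1$.

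*Step 1: some real subspace satisfies $|\det N_E|\ge C^{-m}\Pi(N)$.*

We use pivots of size one or two, as in [22]. If $\nu=\|N\|\le1$, take $E=\{0\}$. Otherwise, choose real unit vectors $p,q$ with $|p^TNq|\ge\nu/2$.

If some real unit vector $e$ has $|e^TNe|\ge\nu/8$, let $E_1$ be its span. If not, polarization gives $|p^TNq+q^TNp|\le\nu/4$, and so

$$
\big|(p^TNp)(q^TNq)-(p^TNq)(q^TNp)\big|\ge\Big(\frac18-\frac1{64}\Big)\nu^2.
$$

In this case let $E_1=\operatorname{span}(p,q)$. In both cases $|\det N_{E_1}|\ge\nu^{\dim E_1}/10$. Therefore $\|N_{E_1}^{-1}\|\le10/\nu$ and $\Pi(N_{E_1})\le10|\det N_{E_1}|$.

Block elimination gives $N=L_1(N_{E_1}\oplus N')L_2$, where $N'$ is the Schur complement. Each $L_i-I$ has rank at most two and norm at most $10$, so $\Pi(L_i)\le11^2$. Hence

$$
\Pi(N)\le10\cdot11^4\,|\det N_{E_1}|\,\Pi(N').
$$

For $E'\perp E_1$ we have $\det N_{E_1\oplus E'}=\det N_{E_1}\det N'_{E'}$. Induction on $m$ completes the step.

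*Step 2: a random subspace is almost as good.*

Let $\ell=\dim E$, and let $F$ be the column span of an $m\times\ell$ standard Gaussian matrix $G$. The polynomial $|\det(G^TNG)|^2$ has degree at most four in each column. Apply (T5), one column at a time, to its successive conditional expectations. This gives

$$
\mathbb E|\det(G^TNG)|^{-1/4}\le C^\ell\big(\mathbb E|\det(G^TNG)|^2\big)^{-1/8}.
$$

Now $\det(G^TNG)=\det N_F\cdot\det(G^TG)$, and the two factors are independent. Jensen's inequality applied to the second factor shows that the same bound holds for $\det N_F$.

As $N$ varies, the functions $F\mapsto\det N_F$ span a rotation-invariant space of dimension at most $\binom m\ell^2\le4^m$. For an orthonormal basis $(f_i)$ of this space, $\sum_i|f_i|^2$ is constant and equals the dimension. By Cauchy–Schwarz, $|\det N_E|^2\le4^m\,\mathbb E|\det N_F|^2$. Together with Step 1, this gives

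$$
\mathbb E|\det N_F|^{-1/4}\le C^m\Pi(N)^{-1/4}. \tag{C2}
$$

*Step 3: averaging over abundances.*

Let $Q$ be Haar distributed on $O(m)$, and let $D=\operatorname{diag}(y_1,\dots,y_m)$ contain independent inverse abundances. Their law has bounded support and bounded density. Hence, for complex $\beta_0,\beta_1$,

$$
\mathbb E|\beta_0+\beta_1y_i|^{-1/4}\le C\max(|\beta_0|,|\beta_1|)^{-1/4}.
$$

The determinant of $Q^TNQ+D$ is affine in each $y_i$. Its coefficient of $y_{\ell+1}\cdots y_m$ has the law of $\det N_F$. Integrating the $y_i$ in turn and using (C2), we find

$$
\mathbb E|\det(Q^TNQ+D)|^{-1/4}\le C^m\Pi(N)^{-1/4}.
$$

Also $\Pi(Q^TNQ+D)\le C^m\Pi(N)$. Therefore, uniformly in $N$,

$$
\mathbb E\,\Pi\big((Q^TNQ+D)^{-1}\big)^{1/4}\le C^m. \tag{C3}
$$

*Step 4: minors of the resolvent.*

Put $L=Y-A/\lambda$. Its principal submatrices are almost surely invertible. For a set $T$ of $m$ indices, the Schur formula gives $(L^{-1})_{TT}=(N+Y_{TT})^{-1}$, with $N$ independent of $Y_{TT}$.

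Conjugating $A$ by an orthogonal matrix that acts only on $T$ preserves its law and conjugates $N$ by the same matrix. Thus (C3) gives $\mathbb E\,\Pi((L^{-1})_{TT})^{1/4}\le C^m$.

Every $k\times k$ minor of $L^{-1}$ lies in a principal block of size at most $2k$. Summing over minors yields

$$
\mathbb E\|\Lambda^kL^{-1}\|^{1/4}\le\binom Sk^2C^{2k}.
$$

Finally, $\|\Lambda^kL^{-1}\|=|\lambda|^k/(s_1\cdots s_k)$, and the $s_j$ are uniformly bounded above. This proves (C1). ∎

## Appendix D: Derivation of the stability test

**Lemma 5.** *Suppose that $d>d_0$, that $P_X$ has a bounded density, and that $\gamma(\lambda)\ge1$ for some $\lambda\in\mathbb H$. Then $M$ is extensively unstable.*

*Proof.* Let $q_\lambda(p)$, $0<p<1$, be the increasing quantile function of $|\lambda y-a|$. By Lemma 1, the singular values of $\lambda Y-A$ have this limiting distribution.

Markov's inequality and (C1) show that, with probability at least $1-e^{-k}$,

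$$
\sum_{j\le k}\log_+(1/s_j)\le Ck\log(eS/k).
$$

Consequently, locally uniformly in $\lambda\in\mathbb H$,

$$
\frac1p\int_0^p\log_+\frac1{q_\lambda(\xi)}\,d\xi\le C\log\frac ep. \tag{D1}
$$

It also follows that, for each $0\le p<1$,

$$
\frac1S\sum_{j>pS}\log s_j\ \longrightarrow\ \psi_p(\lambda):=\int_p^1\log q_\lambda(\xi)\,d\xi \tag{D2}
$$

in probability. The case $k=S$ of (C1) gives uniform integrability, locally uniformly in $\lambda$. Thus (D2) also holds in mean and can be integrated over compact sets of $\lambda$.

The left side of (D2) is $S^{-1}$ times the logarithm of the norm of an exterior power of $\lambda Y-A$, so it is subharmonic. The limit $\psi_p$ is continuous, by (D1) and the Lipschitz dependence of $q_\lambda$ on $\lambda$. Hence $\psi_p$ is subharmonic.

The eigenvalues $\lambda_i$ of $M$ are the zeros of $\det(\lambda Y-A)$. For smooth $f$ with compact support in $\mathbb H$, we therefore have

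$$
\frac1S\sum_i f(\lambda_i)\longrightarrow\frac1{2\pi}\int\psi_0\,\Delta f
$$

in probability. It suffices to show that $\psi_0$ is not harmonic on $\mathbb H$.

Suppose that it is harmonic. Then, for $0<p<1$, the function

$$
\chi_p(\lambda)=\frac{\psi_p(\lambda)-\psi_0(\lambda)}p=\frac1p\int_0^p\log\frac1{q_\lambda(\xi)}\,d\xi
$$

is subharmonic, and $\chi_p(\lambda)\ge\log(1/q_\lambda(p))$.

By (B4) and the hypothesis, $\{\gamma<1\}$ is a nonempty proper open subset of $\mathbb H$. Choose $\lambda_0$ in this set close to one of its boundary points in $\mathbb H$, and let $r$ be the distance from $\lambda_0$ to its complement. We can arrange that the closed disk of radius $2r$ about $\lambda_0$ lies in $\mathbb H$. There is a point $\lambda_1$ with $|\lambda_1-\lambda_0|=r$ and $\gamma(\lambda_1)=1$.

For $0<r'<r$, Lemma 2 shows that $\lambda y-a$ is invertible on the closed disk of radius $r'$. Thus $\chi_p\le C_{r'}$ there, for a constant $C_{r'}\ge0$ independent of $p$. On the circle of radius $2r$ we have (D1). The maximum principle on the annulus between the two circles gives

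$$
\chi_p(\lambda)\le C_{r'}+C\,\frac{\log(r/r')}{\log(2r/r')}\log\frac ep
\qquad(|\lambda-\lambda_0|\le r).
$$

Take $r'$ so close to $r$ that the coefficient of $\log(e/p)$ is at most $1/4$. Throughout the open disk of radius $r$,

$$
\|(\lambda y-a)^{-1}\|_2^2=\int_0^1q_\lambda(p)^{-2}\,dp\le e^{2C_{r'}}\int_0^1(e/p)^{1/2}\,dp<\infty.
$$

By (B1), however, the left side tends to infinity as $\lambda\to\lambda_1$. This is a contradiction. ∎

*Proof of Theorem 1.* Existence, uniqueness and continuity were proved in Appendix B. On the imaginary axis, (B3) holds with equality.

If $\Gamma<0$, then $\gamma<1$ on that axis. By (B4) and the maximum principle, $\gamma<1$ on all of $\overline{\mathbb H}$. Lemmas 2 and 1 give stability.

If $\Gamma>0$, then $\gamma>1$ at some point of the axis, and hence at nearby points of $\mathbb H$. Lemma 5 gives extensive instability. ∎

## Appendix E: The case of independent symmetric and antisymmetric parts

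We prove Theorem 3. The matrices $B+B^T$ and $B-B^T$ are independent and invariant, so the operators $b_\pm=(b\pm b^*)/2$ are free by (T3).

On $\Omega=\{\operatorname{Re}z>d_0\}$, put $R=(z-b)^{-1}$ and $g=g_b(z)\ne0$. Define the holomorphic functions

$$
\omega_\pm(z)=\frac{1+\tau(b_\pm R)}{g}.
$$

They satisfy $\omega_++\omega_-=z+1/g$. Let $\mathcal E_\pm$ be the conditional expectation onto the algebra generated by $b_\pm$. We first verify the subordination identities (compare [23])

$$
\mathcal E_\pm(R)=(\omega_\pm-b_\pm)^{-1}. \tag{E1}
$$

For large $z$, let $\tilde\omega_\pm$ be the large solutions of $g_{b_\pm}(\tilde\omega_\pm)=g$. Additivity of the $R$-transform gives $\tilde\omega_++\tilde\omega_-=z+1/g$. Apply Lemma 2 with

$$
(t,a,z,w)\quad\text{replaced by}\quad(z-b_-,\ b_+,\ \tilde\omega_+,\ \tilde\omega_--z).
$$

Here $\gamma$ is small. Taking conditional expectations in (B2) gives (E1) with $\tilde\omega_\pm$ in place of $\omega_\pm$. Multiplying by $b_\pm$ and taking traces shows that $\tilde\omega_\pm=\omega_\pm$. The identities $(\omega_\pm-b_\pm)\mathcal E_\pm(R)=1$ then extend to $\Omega$ by analyticity, which proves (E1).

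The setting of Lemma 2 therefore holds throughout $\Omega$. The continuous function $\gamma$ is small at infinity. It cannot reach one, because (B1) would make $h_b$ diverge inside $\Omega$. Thus (B1) holds on $\Omega$, and it can be rewritten as

$$
\frac1{h_b(z)}=\frac1{h_{b_+}(\omega_+)}+\frac1{h_{b_-}(\omega_-)}-\frac1{|g|^2}.
$$

Substitution in (4) gives

$$
\Phi_b(z)=\Phi_{b_+}(\omega_+)+\Phi_{b_-}(\omega_-).
$$

This is a form of the additivity of the boundary transforms used in [11, 12]. The first term is real and the second is imaginary, so $\operatorname{Re}\Phi_b(z)=\Phi_{b_+}(\omega_+(z))$.

Suppose that $d_*>d_0$. On $\Omega$ we have $\operatorname{Re}\Phi_b(z)<\operatorname{Re}z$. At infinity, $\operatorname{Re}\Phi_b\to\operatorname{Re}\tau(b)\le d_0$. The supremum $d_*$ is therefore attained at some $z_0\in\Omega$.

Since $\omega_+$ is a nonconstant holomorphic function, it is open. Hence

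$$
\Psi(\omega)=h_{b_+}(\omega)\big(\Phi_{b_+}(\omega)-d_*\big)=\int\frac{\xi-d_*}{|\omega-\xi|^2}\,\mu_{b_+}(d\xi)
$$

has a local maximum, equal to zero, at $\omega_+(z_0)$. This point is outside the support of $\mu_{b_+}$.

Regard $\Psi$ as a function of $(\operatorname{Re}\omega,\eta)\in\mathbb R\times\mathbb R^3$, with $|\eta|=|\operatorname{Im}\omega|$. The kernel is then the Newtonian kernel of $\mathbb R^4$. So $\Psi$ is harmonic on the complement of a compact subset of a line, and that complement is connected. The local maximum forces $\Psi\equiv0$.

But $|\omega|^2\Psi(\omega)\to\operatorname{Re}\tau(b)-d_*<0$ at infinity. This contradiction proves $d_*=d_0$. ∎

## Appendix F: The consumer–resource ensemble

We prove Theorem 4. Write

$$
U=\sqrt{\tfrac{1+c}2}\,G_1+\sqrt{\tfrac{1-c}2}\,G_2,\qquad V=\sqrt{\tfrac{1+c}2}\,G_1-\sqrt{\tfrac{1-c}2}\,G_2,
$$

where $G_1,G_2$ have independent $N(0,1/S)$ entries. Their extreme singular values tend to $1\pm\sqrt\alpha$. The symmetric part of $V^TU$ therefore satisfies

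$$
\tfrac{1+c}2G_1^TG_1-\tfrac{1-c}2G_2^TG_2\ \ge\ \big(c(1+\alpha)-2\sqrt\alpha-o(1)\big)I>0.
$$

For each $z\in\mathbb H$, the resolvent

$$
R=(z+UV^T)^{-1}=z^{-1}\big(I-U(z+V^TU)^{-1}V^T\big)
$$

is thus bounded uniformly in $S$ with high probability. So $d_0\le0$. Since $B$ is singular, $0\in\operatorname{spec}(b)$, and $d_0=0$.

We next compute $\Phi_b$ for large $|z|$, where all the resolvents below are uniformly bounded. Let $U_k,V_k$ be the columns of $U,V$, and let $R_k$ be the resolvent with the term $U_kV_k^T$ removed. The Sherman–Morrison formula gives

$$
RU_k=\frac{R_kU_k}{1+V_k^TR_kU_k},\qquad 
RV_k=R_kV_k-\frac{V_k^TR_kV_k}{1+V_k^TR_kU_k}\,R_kU_k.
$$

Write $g=g_b(z)$, $h=h_b(z)$ and $m=1/(1+cg)$. Concentration of Gaussian quadratic forms gives, uniformly in $k$,

$$
V_k^TR_kU_k\to cg,\quad V_k^TR_kV_k\to g,\quad V_k^TR_k^*R_kU_k\to ch,\quad U_k^TR_k^*R_kU_k\to h.
$$

Since $R$ commutes with $B$, we obtain

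$$
1-zg=\lim\frac1S\sum_kV_k^TRU_k=\alpha cgm=\alpha(1-m),
$$

$$
-h\,\Phi_b(z)=\lim\frac1S\sum_k(RV_k)^*(RU_k)=\alpha mh\,(c-\bar g\bar m).
$$

Eliminating $\bar g$ from the second identity yields

$$
\Phi_b(z)=\frac\alpha c\big((1-c^2)m-|m|^2\big). \tag{F1}
$$

Because $\operatorname{Re}g>0$ on $\mathbb H$, all these expressions are real-analytic there. The identities therefore hold throughout $\mathbb H$.

Over all complex $m$, the real part of (F1) has maximum $\alpha(1-c^2)^2/(4c)$, attained at $m=(1-c^2)/2$. It remains to see that this value of $m$ occurs.

For real $z>0$ we have $g>0$, so $0<m<1$ and $zg\ge1-\alpha$. Thus $m\to0$ as $z\downarrow0$, while $m\to1$ as $z\to\infty$. By continuity, $m$ takes the value $(1-c^2)/2$. This proves (7). ∎

## Appendix G: An unstable ensemble stabilized by its abundances

We prove Theorem 6(ii). Choose $n>1/\delta$. Put $\beta_1=\dots=\beta_{n-1}=1$ and $\beta_n=1-2n$, so that the $\beta_j$ have mean $-1$. Let $A$ be a randomly rotated direct sum of equally many copies of the blocks

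$$
\begin{pmatrix}\varepsilon\beta_j&1\\-1&\varepsilon\beta_j\end{pmatrix},\qquad j=1,\dots,n.
$$

Set $d=\varepsilon>0$ and $B=A+dI$. The matrix $A$ is normal, with eigenvalues $\varepsilon\beta_j\pm i$. A fraction $1-1/n$ of them have positive real part.

The law of $y$ has a compactly supported Lipschitz density, so its Cauchy transform is bounded off its support. It follows that, for some constant $K$,

$$
\big|\tau((\lambda y+w)^{-1})\big|\le K\qquad(\lambda\in\overline{\mathbb H},\ w\in\mathbb H,\ |w|\ge1/2). \tag{G1}
$$

Indeed, this is immediate if $|\lambda|\|y\|\le1/4$. Otherwise, factor out $\lambda$ and use the bound on the Cauchy transform.

Fix $0<r<\min\{1/8,\,1/(4K)\}$. Let $\Omega_r$ be $\overline{\mathbb H}$ with the open disks of radius $r$ about $\pm i$ removed. Uniformly on $\Omega_r$, as $\varepsilon\to0$,

$$
|z\mp i-\varepsilon\beta_j|^{-2}=|z\mp i|^{-2}(1+O(\varepsilon)).
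$$

By (4), $\operatorname{Re}\Phi_a$ is the average of the numbers $\varepsilon\beta_j$ with these weights. Hence $\operatorname{Re}\Phi_a\le-\varepsilon/2$ on $\Omega_r$ for small $\varepsilon$. We may also assume that $|g_a|\ge1/(3r)$ on the two semicircles bounding $\Omega_r$, because there $g_a\to\frac12[(z-i)^{-1}+(z+i)^{-1}]$. Fix such an $\varepsilon$.

On $\Omega_r$ we have $\operatorname{Re}g_a=h_a(\operatorname{Re}z-\operatorname{Re}\Phi_a)>0$. Since $h_a\ge|g_a|^2$, the function $W=1/g_a-z$ satisfies

$$
\operatorname{Re}W=\frac{h_a}{|g_a|^2}(\operatorname{Re}z-\operatorname{Re}\Phi_a)-\operatorname{Re}z\ge\varepsilon/2.
$$

It is also bounded, so $W(\Omega_r)$ lies in a compact convex subset of $\mathbb H$.

Let $\pi:\overline{\mathbb H}\to\Omega_r$ be the continuous map that fixes $\Omega_r$ and moves each removed point horizontally onto its semicircle. For $\lambda\in\overline{\mathbb H}$, Brouwer's theorem gives a solution of

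$$
w=W(\pi(z)),\qquad z=Z_\lambda(w).
$$

Suppose that $z\notin\Omega_r$. Then $|\pi(z)+w|=|g_a(\pi(z))|^{-1}\le3r$. This implies $|w|\ge1-4r\ge1/2$ and $|z+w|\le4r<1/K$. Since $1/(z+w)=\tau((\lambda y+w)^{-1})$, it contradicts (G1).

Hence $z\in\Omega_r$, and $(z,w)$ solves (5) with $\operatorname{Re}\Phi_a(z)<0$. Lemma 3 gives $\gamma<1$, and Lemma 2 shows that $\lambda y-a$ is invertible. This holds for every $\lambda\in\overline{\mathbb H}$, so $M$ is stable by Lemma 1. ∎
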